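# Online Anomaly Thresholding With Minimax Optimal Score Attenuation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the threshold stage of the anomaly detector of Gokcesu and Kozat can be improved. Scores and labels are arbitrary sequences, the loss is logistic with unit costs, and the benchmark is the best fixed threshold in an interval of length $A$. For scores in that interval, the known regret bound is $O(e^{A}\log T)$. We prove that the minimax regret of threshold detectors is of order $\min\{\sqrt T,e^{A/2}\}(1+|A-\log T|)$ for all $T\ge1$ and $A\ge2$. We then let the detector correct its scores by a function from a linear space containing the constants, while the benchmark keeps the original scores. For a fixed compact set of scores, the minimax regret is asymptotic to $\frac12\frac{1+E}{1-E}\log T$, where $E$ is the uniform error with which the space approximates shifted hyperbolic tangents. In particular, one adaptive attenuation factor lowers the coefficient of $\log T$ from $e^{A/2}/2$ to about $A/(2\log A)$ for large $A$. For unbounded scores and fixed $A$, attenuation lowers the minimax regret from order $\sqrt T$ to $(1+o(1))\log^2T/(4\log\log T)$.**

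***Index Terms*—Anomaly detection, online learning, logistic loss, minimax regret, lower bounds, Chebyshev approximation.**

## I. Introduction

### A. Preliminaries

The detector of Gokcesu and Kozat [1] gives each observation a score derived from a density estimate. It raises an alarm when the score is below a threshold, which is learned from labels under the logistic loss. If scores and thresholds lie in an interval of length $A$, the regret bound of [1, Theorem 4] is $O(e^A\log T)$ for unit costs.

The authors point out the exponential factor and suggest compressing the scores to shorten the interval. They also warn that too much attenuation may harm robustness. Their compression changes the benchmark as well, since the best threshold is then evaluated on the compressed scores.

This leaves two questions. How much of the factor $e^A$ is necessary? How much can attenuation gain against the *original* benchmark? We answer both with matching upper and lower bounds. As in [1, Theorem 4], we treat the scores as an arbitrary sequence, and we do not analyze the density estimation stage.

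### B. Prior Art and Comparisons

Threshold selection with $O(\sqrt T)$ surrogate regret appears in [2]. For our loss, gradient descent [3] and Online Newton Step [1], [4] give $O(\min\{A\sqrt T,e^A\log T\})$. We know of no better earlier bound for threshold detectors.

The closest lower bounds concern logistic regression. Answering a question in [5], Hazan, Koren and Levy [6] showed that proper learners, which predict with a member of the benchmark class, cannot have regret polynomial in the radius and logarithmic in $T$. Their adversary chooses features that multiply the parameter, whereas ours chooses only an offset. Improper learners avoid the exponential factor [7]–[10], and sharp asymptotics are known for unrestricted predictors [11]. The predictions of these learners are nonlinear on the logit scale. We quantify what is lost when the permitted corrections form a prescribed linear space.

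Affine corrections are known as Platt scaling [12]. The Online Newton Step analysis of Platt scaling in [13] has a larger benchmark class than ours and retains an exponential factor.

We use several existing ideas.

- A ratio of variance to curvature governs misspecified plug-in codes, and a small flattening of the prediction removes this ratio [14], [15].
- Shrinking a logit according to parameter uncertainty appears in [16], and a related correction is used in [9].
- Our third-derivative shift is of the type introduced by Firth [17], and our expansions use self-concordance as in [18].
- Our adversary adapts the martingale constructions for quadratic games in [19].
- Section IV uses a mixture representation of a binary loss in the spirit of [20].

### C. Contributions

For unit costs, we prove the following.

1) For scores in the threshold interval and $A\ge2$, we find the minimax regret of threshold detectors at every horizon, up to absolute constants. The result also holds when only mistaken rounds are counted, as in [1].
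2) For compact score sets, we express the exact coefficient of $\log T$ through a Chebyshev approximation problem. We determine its order for polynomial corrections of every degree when the scores fill the threshold interval.
3) For unbounded scores and fixed $A$, we show that affine corrections have minimax regret asymptotic to $\log^2T/(4\log\log T)$. An explicit algorithm that does not know $T$ attains this within any factor greater than one.

The table summarizes the regret as $T\to\infty$ with $A$ fixed. The last row and the $\sqrt T$ entry are standard.

| Detector | Scores in the threshold interval | Unbounded scores |
|---|---|---|
| Threshold | $\frac12e^{A/2}\log T$ | $\Theta(A\sqrt T)$ |
| Threshold and attenuation | $\frac12\lambda\log T$, with $\lambda\sim A/\log A$ as $A\to\infty$ | $\log^2T/(4\log\log T)$ |
| Unrestricted | $\frac12\log T$ | $\frac12\log T$ |

### D. Organization

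Section II defines the game, and Section III gives a general lower bound. Section IV treats threshold detectors. Section V presents the algorithm and the approximation formula, and Section VI treats unbounded scores. Section VII concludes.

## II. Problem Description

Let $\mathbb V=[-A/2,A/2]$, with $A>0$, be the set of benchmark thresholds. Let $\mathbb S\subseteq\mathbb R$ be the nonempty set of scores. Fix a linear space $W$ of continuous functions on $\mathbb S$ that contains the constants.

At time $t$, the detector chooses $w_t\in W$ as a measurable function of the past. A score $p_t\in\mathbb S$ arrives, and the detector declares an anomaly if the margin

$$f_t=w_t(p_t)-p_t$$

is positive. It then receives the label $d_t\in\{-1,+1\}$, where $+1$ means anomalous, and suffers the loss $\hat\ell_t=\log(1+e^{-d_tf_t})$. A fixed threshold $\tau$ suffers $\ell_t(\tau)=\log(1+e^{-d_t(\tau-p_t)})$. The regret is

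$$\sum_{t=1}^T\hat\ell_t-\min_{\tau\in\mathbb V}\sum_{t=1}^T\ell_t(\tau).\tag{1}$$

We write $R_T(W)$ for the infimum over detectors of the supremum of (1) over all sequences. The *mistake-driven regret* of [1, Eq. (28)] restricts both sums in (1) to the rounds with a wrong decision.

Let $W_n$ denote the polynomials of degree at most $n$. The setting of [1] is $W=W_0$ and $\mathbb S=\mathbb V$. The space $W_1$ permits the attenuated margins $\beta_t(\tau_t-p_t)$. For $\beta_t>0$, these still decide by comparing $p_t$ with the threshold $\tau_t$.

Put $\sigma(x)=1/(1+e^{-x})$. For a sample $(p,d)$ with loss $\ell$, define the residual and the curvature at $\tau$ by

$$g(\tau)=-\ell'(\tau)=d\,\sigma(d(p-\tau)),\qquad h(\tau)=\ell''(\tau)=|g(\tau)|(1-|g(\tau)|).$$

Differentiation gives

$$0<h\le|g|<1,\qquad |\ell'''|\le\ell'',\qquad|\ell''''|\le\ell''.\tag{2}$$

Hence $\log|g|$ and $\log h$ are 1-Lipschitz in $\tau$.

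Logarithms are natural. Constants in $O(\cdot)$ and $\asymp$ are absolute unless a subscript says otherwise. The notation $a\sim b$ means $a/b\to1$.

## III. General Lower Bound

Both our adversary and our algorithm follow a regularized best threshold. We first record how one sample moves it.

*Lemma 1:* Let $L$ be a finite sum of sample losses plus a quadratic whose second derivative is at least 2. Let $m$ minimize $L$, and put $H=L''(m)$ and $\kappa=L'''(m)/H\in[-1,1]$. Let $\ell$ be a new sample loss, with $g=g(m)$ and $h=h(m)$. Let $\tilde m$ minimize $F=L+\ell$. Then $|\tilde m-m|\le2|g|/H$, and

$$\tilde m-m=\frac gH+O\Big(\frac{g^2}{H^2}\Big),\tag{3}$$

$$\min F-\min L=\ell(m)-\frac{g^2}{2H}+O\Big(\frac{g^2}{H^2}\Big),\tag{4}$$

$$\log F''(\tilde m)-\log H=\frac{h+\kappa g}{H}+O\Big(\frac{g^2}{H^2}\Big).\tag{5}$$

*Proof of Lemma 1:* See Appendix A. ■

Call a compactly supported law $P$ on $\mathbb S\times\{-1,+1\}$ *balanced at* $m$ if

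$$\mathbb E_P[g(m)\,w(p)]=0\quad\text{for every }w\in W.$$

Against such a law, no choice in $W$ has smaller expected loss than the threshold $m$. Indeed, by convexity the loss of $w$ is at least $\ell(m)-g(m)(w(p)-m)$, and $w-m\in W$.

*Theorem 1:* There are absolute constants $c,\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$ and $[\tau_0-2\rho,\tau_0+2\rho]\subseteq\mathbb V$. Let $P_1,\dots,P_T$ be balanced at $\tau_0$, and put

$$q_t=\mathbb E_{P_t}[g(\tau_0)^2],\qquad k_t=\mathbb E_{P_t}[h(\tau_0)].$$

Suppose that $q_t\le\bar\lambda k_t$ for all $t$, where $\bar\lambda\ge1$. Define $G_1=\bar\lambda/\rho^3$ and $G_{t+1}=G_t+k_t$. Then

$$R_T(W)\ge(1-c\rho)\sum_{t=1}^T\frac{q_t}{2G_t},\tag{6}$$

even if the sample at time $t$ must lie in the support of $P_t$.

The adversary should therefore seek balanced laws with large variance and small curvature. If one law is used throughout, with $\bar\lambda=q/k\ge1$, comparison with an integral gives

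$$R_T(W)\ge(1-c\rho)\frac{\bar\lambda}{2}\log\Big(1+\frac{\rho^3kT}{\bar\lambda}\Big).\tag{7}$$

*Proof of Theorem 1:* See Appendix B. ■

## IV. Threshold Detector

In this section, we solve the game of [1] at every horizon.

*Theorem 2:* Let $\mathbb S=\mathbb V$ and $A\ge2$. For every $T\ge1$,

$$R_T(W_0)\asymp\min\{\sqrt T,e^{A/2}\}\,\big(1+|A-\log T|\big).\tag{8}$$

The same estimate holds for the minimax mistake-driven regret. The upper bounds use only thresholds in $\mathbb V$.

Thus the exponent in [1] can be halved and no more. The logarithmic regime begins only after about $e^A$ rounds.

*Proof of Theorem 2:* Put $\lambda=e^{A/2}$. The two extreme samples $(A/2,+1)$ and $(-A/2,-1)$ have the losses

$$\ell_+(\tau)=\log(1+\lambda e^{-\tau}),\qquad\ell_-(\tau)=\log(1+\lambda e^{\tau}).$$

*Step 1: Reduction to the extreme samples.* Suppose $d_t=+1$. The ratio

$$\frac{\ell_t'(\tau)}{\ell_+'(\tau)}=\frac{\sigma(p_t-\tau)}{\sigma(A/2-\tau)}$$

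lies in $(0,1]$ and is nonincreasing in $\tau$. Let $c_t$ be its value at the detector's threshold $\tau_t$. Since $\ell_+'<0$, the function $\ell_t-c_t\ell_+$ is minimized at $\tau_t$. The case $d_t=-1$ is symmetric. Hence, for every $\tau$,

$$\ell_t(\tau_t)-\ell_t(\tau)\le c_t\big[\ell_{d_t}(\tau_t)-\ell_{d_t}(\tau)\big].\tag{9}$$

For the mistake-driven regret, set $c_t=0$ on correct rounds. It suffices to bound the sum of the right-hand sides for arbitrary $c_t\in[0,1]$.

*Step 2: A change of variable.* The variable $\theta=(\ell_--\ell_+)/2$ is odd and increasing in $\tau$. Solving $(e^{\ell_+}-1)(e^{\ell_-}-1)=\lambda^2$ gives

$$\ell_\pm=B(\theta)\mp\theta,\qquad B(\theta)=\log\Big(\cosh\theta+\sqrt{\sinh^2\theta+\lambda^2}\Big).$$

Let $\mu=B'(\theta)=\sinh\theta/\sqrt{\sinh^2\theta+\lambda^2}$. Then

$$\theta(\mu)=\operatorname{arsinh}\frac{\lambda\mu}{\sqrt{1-\mu^2}},\qquad
\theta'(\mu)=\frac{\lambda}{(1-\mu^2)\sqrt{1+(\lambda^2-1)\mu^2}}.$$

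We also have $\mu=(\ell_-'+\ell_+')/(\ell_-'-\ell_+')$. So $\mathbb V$ corresponds to $|\mu|\le\bar\mu$, where

$$\bar\mu=\frac{\sigma(A)-1/2}{\sigma(A)+1/2}\in[1/4,1/3].$$

Since $\lambda^2\ge4$, the function $\theta'$ decreases on $[0,1/3]$ from $\theta'(0)=\lambda$. It satisfies $\theta'(\mu)\le2/\mu$ there.

*Step 3: Decomposition into quadratic games.* For $0<s<\lambda$, put

$$b(s)=\max\{\mu\in[0,\bar\mu]:\theta'(\mu)\ge s\}\le\min\{1/3,2/s\}.$$

Let $\xi^\mu(s)$ be the projection of $\mu$ onto $[-b(s),b(s)]$. For $|\mu|\le\bar\mu$, Fubini's theorem gives

$$\int_0^\lambda\xi^\mu\,ds=\theta(\mu),\qquad
\frac12\int_0^\lambda(\xi^\mu)^2ds=\int_0^\mu x\,\theta'(x)\,dx=B(\theta(\mu))-B(0).$$

Now take any measurable $\xi$ with $|\xi|\le b$. Its integral equals $\theta(\mu)$ for some $|\mu|\le\bar\mu$. Since $\xi^\mu$ minimizes $\xi^2/2-\mu\xi$ pointwise under this constraint,

$$B\Big(\int_0^\lambda\xi\,ds\Big)-B(0)\le\frac12\int_0^\lambda\xi^2ds,\tag{10}$$

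with equality for every $\xi^\mu$.

For each $s$, run projected gradient descent on $[-b,b]$, where $b=b(s)$, with the losses $c_t(\xi^2/2-d_t\xi)$. Start at zero and use the steps $1/(n+c_1+\dots+c_t)$, where $n>0$ is chosen below. Loss $t$ is $c_t$-strongly convex, and its derivative is at most $4c_t/3$ in magnitude. The telescoping argument of [4], also given in [1, Appendix A], bounds the regret by

$$\frac{nb^2}{2}+\frac89\sum_{t=1}^T\frac{c_t^2}{n+c_1+\dots+c_t}\le\frac{nb^2}2+\log\Big(1+\frac Tn\Big).$$

Choose $n=b^{-2}$ if $b\sqrt T\ge1$, and $n=\sqrt T/b$ otherwise. In both cases the bound is at most $3\log(1+b\sqrt T)$.

The detector plays the threshold whose $\theta$ is the integral of these iterates over $s$. By (9) and (10), its regret is at most

$$3\int_0^\lambda\log\Big(1+\frac{2\sqrt T}s\Big)ds
=3\lambda\log\Big(1+\frac{2\sqrt T}\lambda\Big)+6\sqrt T\log\Big(1+\frac\lambda{2\sqrt T}\Big).$$

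This has the order in (8).

*Step 4: Lower bound.* The uniform law on the two extreme samples is balanced at 0. It has $q/k=\lambda$ and $k\ge1/(4\lambda)$. For $T\ge\lambda^2$, (7) with a small absolute $\rho$ gives the order $\lambda(1+\log(T/\lambda^2))$, as required.

For $T<\lambda^2$, draw independent samples from this law. The detector's expected loss is at least $TB(0)$. Put $\mu_0=1/(4\sqrt T)$, and let the benchmark use $\pm\theta(\mu_0)$ according to the sign of $\sum_td_t$. Convexity gives $B(\theta(\mu_0))-B(0)\le\mu_0\theta(\mu_0)$. Hölder's inequality and the fourth moment give $\mathbb E|\sum_td_t|\ge\sqrt{T/3}$. The expected regret is therefore at least

$$\theta(\mu_0)\big(\sqrt{T/3}-T\mu_0\big)\ge\frac{\sqrt T}4\operatorname{arsinh}\frac{\lambda}{4\sqrt T},$$

which again has the order in (8).

Finally, a threshold that classifies an extreme sample correctly has no larger loss on it than any $\tau\in\mathbb V$. Deleting such rounds cannot decrease the regret. So the lower bound also holds for the mistake-driven regret. ■

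## V. Corrected Threshold Detector

We now allow a general space $W$. For $\lambda\ge1$, say that a function $\varphi$ *fits* $(m,\lambda)$ if

$$1\le\varphi(p)+(\lambda+1)\sigma(m-p)\le\lambda\quad\text{for all }p\in\mathbb S.\tag{11}$$

This implies $|\varphi|\le\lambda$. The two inequalities correspond to the labels $+1$ and $-1$. Together they say that, for every sample,

$$g(m)^2\le\lambda h(m)+g(m)\varphi(p).\tag{12}$$

By (4), following the best threshold costs about $g^2/(2H)$ per round. By (12), adding $\varphi/(2H)$ to the margin reduces this cost to $\lambda h/(2H)$. Up to a term linear in $g$, which a constant shift cancels, this is the increment of $(\lambda/2)\log H$.

The algorithm takes the following inputs:

- an accuracy $\varepsilon>0$;
- a nondecreasing sequence $N_t$;
- 1-Lipschitz functions $\lambda_t:[0,\infty)\to[1,\varepsilon^2N_t]$ with $\lambda_{t+1}\ge\lambda_t$.

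Write $\mathbb V_\varepsilon=[-A/2-\varepsilon,A/2+\varepsilon]$.

---

**Algorithm 1:** Corrected Threshold Detector.

Set $m_1=0$ and $L_1(\tau)=N_1\tau^2/2$. For $t=1,2,\dots$:

1. Compute $H_t=L_t''(m_t)$, $\kappa_t=L_t'''(m_t)/H_t$ and $\lambda=\lambda_t(\log H_t)$.
2. Choose $\varphi_t$ that fits $(m_t,\lambda)$.
3. Use the margin $m_t-p_t+u_t(p_t)$, where
$$u_t(p)=\frac{(1+\varepsilon)\varphi_t(p)-(1+2\varepsilon)\lambda\kappa_t}{2H_t}.$$
4. Receive the label. Let $\tilde m_t$ minimize $F_t=L_t+\ell_t$.
5. Let $m_{t+1}$ be the projection of $\tilde m_t$ onto $\mathbb V_\varepsilon$, and put $a_t=F_t'(m_{t+1})$.
6. Set
$$L_{t+1}(\tau)=F_t(\tau)-a_t(\tau-m_{t+1})+\varepsilon|a_t|+\tfrac12(N_{t+1}-N_t)(\tau-m_{t+1})^2.$$

---

By construction, $m_t$ minimizes $L_t$ over $\mathbb R$, and $N_t\le L_t''\le N_t+(t-1)/4$. Each round needs one scalar convex minimization. If every $\varphi_t$ belongs to $W$, the algorithm is a valid detector for $W$.

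*Theorem 3:* There is an absolute $\varepsilon_0\in(0,1/2]$ such that, for $\varepsilon\le\varepsilon_0$, the regret of Algorithm 1 on every sequence is at most

$$\frac{1+2\varepsilon}2\int_0^{\log(N_{T+1}+T/4)}\lambda_{T+1}(z)\,dz+\frac{N_{T+1}(A+1)^2}2.\tag{13}$$

*Proof of Theorem 3:* Define

$$\psi_t(z)=\frac{1+2\varepsilon}2\int_0^z\lambda_t(v)\,dv,\qquad U_t=\min L_t+\psi_t(\log H_t).$$

We show that $\hat\ell_t\le U_{t+1}-U_t$. We drop the index $t$ from $H,\kappa,\varphi,u$, evaluate $\varphi,u$ at $p_t$, and evaluate $g,h$ at $m_t$.

Since $\lambda/H\le\varepsilon^2$, we have $|u|\le2\lambda/H\le1$. Taylor's theorem and (2) give

$$\hat\ell_t\le\ell_t(m_t)-gu+O(h\lambda^2/H^2).$$

By (5), the Lipschitz property of $\lambda_t$ and $\lambda\ge1$,

$$\psi_t(\log F_t''(\tilde m_t))-\psi_t(\log H)=\frac{(1+2\varepsilon)\lambda(h+\kappa g)}{2H}+O\Big(\frac{\lambda g^2}{H^2}\Big).$$

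Put $\tilde U_t=\min F_t+\psi_t(\log F_t''(\tilde m_t))$, and combine these estimates with (4). The terms containing $\kappa$ cancel, leaving

$$2H(\hat\ell_t-\tilde U_t+U_t)\le g^2-(1+\varepsilon)g\varphi-(1+2\varepsilon)\lambda h+O(\varepsilon^2)(g^2+\lambda h).$$

For small $\varepsilon_0$, the right-hand side is at most $(1+\varepsilon)(g^2-g\varphi-\lambda h)$. This is nonpositive by (12).

Next we account for the projection. We have $\min L_{t+1}\ge\min F_t+\varepsilon|a_t|$ and $|\tilde m_t-m_{t+1}|\le|a_t|/N_t$. Since $\log F_t''$ is 1-Lipschitz,

$$\log H_{t+1}\ge\log F_t''(\tilde m_t)-|a_t|/N_t.$$

The slope of $\psi_t$ lies in $[0,\varepsilon^2N_t]$, and $\psi_{t+1}\ge\psi_t$. Hence $U_{t+1}\ge\tilde U_t+(\varepsilon-\varepsilon^2)|a_t|\ge\tilde U_t$.

Since $U_1\ge0$, summation gives $\sum_t\hat\ell_t\le U_{T+1}$. If $a_t\ne0$, then $m_{t+1}$ is an endpoint of $\mathbb V_\varepsilon$, and $a_t(\tau-m_{t+1})\ge\varepsilon|a_t|$ for all $\tau\in\mathbb V$. Therefore

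$$\min L_{T+1}\le L_{T+1}(\tau)\le\sum_{t=1}^T\ell_t(\tau)+\frac{N_{T+1}(A+1)^2}2\qquad(\tau\in\mathbb V).$$

Together with $H_{T+1}\le N_{T+1}+T/4$, this proves (13). ■

Functions that fit and balanced laws are dual objects, so Theorems 1 and 3 meet.

*Theorem 4:* Fix $A$, a compact set $\mathbb S$ and a space $W$. Define

$$E(\tau)=\inf_{w\in W}\max_{p\in\mathbb S}\Big|\tanh\frac{p-\tau}2-w(p)\Big|,\qquad E=\max_{\tau\in\mathbb V}E(\tau).$$

Then $E<1$ and, as $T\to\infty$,

$$R_T(W)\sim\frac{\lambda_W}2\log T,\qquad\lambda_W=\frac{1+E}{1-E}.\tag{14}$$

When $W$ contains all continuous functions, $E=0$ and we recover the familiar coefficient $1/2$. The factor $\lambda_W$ is the exact price of restricting the corrections to $W$.

*Proof of Theorem 4:* The function $E(\tau)$ is continuous, and $w=0$ shows that $E<1$.

*Upper bound.* Since $\tanh((p-m)/2)=1-2\sigma(m-p)$, condition (11) is equivalent to

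$$\Big|\frac{2\varphi(p)}{\lambda+1}-\tanh\frac{p-m}2\Big|\le\frac{\lambda-1}{\lambda+1}\quad\text{on }\mathbb S.\tag{15}$$

So for each $\tau\in\mathbb V$, some member of $W$ fits $(\tau,e^\varepsilon\lambda_W)$.

With $s=\sigma(m-p)$, condition (11) also reads

$$(1-s)-\lambda s\le\varphi\le\lambda(1-s)-s.$$

Moving $m$ by at most $r$ changes each of $s$ and $1-s$ by a factor in $[e^{-r},e^r]$. Thus, if $\varphi$ fits $(\tau,\lambda)$ and $|m-\tau|\le r$, then $e^r\varphi$ fits $(m,e^{2r}\lambda)$.

A finite $\varepsilon$-net of $\mathbb V$ therefore supplies, for every $m\in\mathbb V_\varepsilon$, a member of $W$ that fits $(m,e^{5\varepsilon}\lambda_W)$. Apply Theorem 3 with $\lambda_t\equiv e^{5\varepsilon}\lambda_W$ and $N_t=e^{5\varepsilon}\lambda_W/\varepsilon^2$. Let $T\to\infty$ and then $\varepsilon\to0$.

*Lower bound.* Fix $\tau_0$ in the interior of $\mathbb V$. There are nonnegative measures $\nu_+,\nu_-$ on $\mathbb S$, of combined mass one, such that $\nu_+-\nu_-$ annihilates $W$ and

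$$\int\tanh\frac{p-\tau_0}2\,d(\nu_+-\nu_-)=E(\tau_0).$$

If $E(\tau_0)>0$, this follows from the Hahn–Banach and Riesz representation theorems. If $E(\tau_0)=0$, take $\nu_+=\nu_-$.

Define a law $P$ by weighting the samples with label $d$ according to $\nu_d/|g(\tau_0)|$ and normalizing. Since $g$ has the sign of $d$, this law is balanced at $\tau_0$. We have $|g(\tau_0)|=\frac12(1+d\tanh\frac{p-\tau_0}2)$ and $h=|g|(1-|g|)$. Hence

$$\frac qk=\frac{1+E(\tau_0)}{1-E(\tau_0)}.$$

Apply (7), let $T\to\infty$ and then $\rho\to0$, and take the supremum over $\tau_0$. ■

We next construct explicit corrections. Put $x=p-m$. An odd function of $x$ satisfies (11) if, for $x\ge0$,

$$0\le\varphi\le\frac{\lambda-1}2\ \text{ when }x\le\log\lambda,\qquad
1\le\varphi\le\lambda-1\ \text{ when }x\ge\log\lambda.\tag{16}$$

Indeed, $(\lambda+1)\sigma(-x)$ lies in $[1,(\lambda+1)/2]$ in the first range and in $(0,1]$ in the second. Negative $x$ follows by symmetry. In particular, for $\lambda\ge3$, the function

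$$\bar\varphi(p)=\text{the projection of }\frac{p-m}{\log\lambda}\text{ onto }[1-\lambda,\lambda-1]\tag{17}$$

fits $(m,\lambda)$ on all of $\mathbb R$. It is affine for $|p-m|\le(\lambda-1)\log\lambda$. Accordingly, define

$$\Lambda(X)=\min\{\lambda\ge3:(\lambda-1)\log\lambda\ge X\},\qquad X\in\mathbb R.$$

This function is nondecreasing and 1-Lipschitz, and $\Lambda(X)\sim X/\log X$ as $X\to\infty$.

*Corollary 1:* Let $\mathbb S=\mathbb V$.

1) $\lambda_{W_0}=e^{A/2}$.
2) $\lambda_{W_1}\sim A/\log A$ as $A\to\infty$. Also, $R_T(W_1)=O(\Lambda(A)(\log T+A^2))$ for all $A\ge2$ and $T\ge1$.
3) $\lambda_{W_n}\asymp\Lambda(A/n)$, uniformly in $A>0$ and $n\ge1$.

One extra parameter thus removes the exponential dependence on $A$ at every horizon. Further polynomial terms help much less: a bounded coefficient of $\log T$ requires a degree of order $A$.

*Proof of Corollary 1:* See Appendix C. ■

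*Remark 1:* A common cost $J$ for both labels multiplies the regret by $J$. The optimal coefficient for threshold detectors is then $Je^{A/2}/2$. For $J\ge1$, the bounds in [1, Eqs. (31), (36)] have coefficients at most $3e^A+12AJ$. They therefore cannot hold for, say, $A=12$ and large $J$. The exp-concavity parameter used there should be $e^{-A}/J$ rather than $Je^{-A}$. The unit-cost case is unaffected.

## VI. Attenuated Detector With Unbounded Scores

Log-density scores, which are used in some experiments of [1], need not be bounded. We now take $\mathbb S=\mathbb R$ and keep $\mathbb V$ fixed.

In this setting $R_T(W_0)\asymp A\sqrt T$. Gradient descent [3] gives the upper bound. For the lower bound, take independent uniform labels and scores $Xd_t$. The expected regret is at least a quantity that tends to $(A/2)\mathbb E|\sum_td_t|$ as $X\to\infty$. Attenuation changes the rate.

*Theorem 5:* Let $\mathbb S=\mathbb R$ and fix $A>0$. As $T\to\infty$,

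$$R_T(W_1)\sim\frac{\log^2T}{4\log\log T}.\tag{18}$$

The lower bound uses only scores with $|p_t|\le\log T$. For each $\varepsilon\in(0,\varepsilon_0]$, a detector that does not know $T$ attains (18) within a factor $1+2\varepsilon+o(1)$. Its margins have the form $\beta_t(\tau_t-p_t)$ with $1/2\le\beta_t<1$.

Hence mild attenuation is asymptotically as good as any affine correction, and no affine correction achieves $O(\log T)$.

*Proof of Theorem 5:*

*Upper bound.* Consider Algorithm 1 with the functions (17) and

$$\lambda_t(z)=\Lambda(\log t-z),\qquad N_t=\Lambda(\log t)/\varepsilon^2.$$

For large $T$ we have $N_{T+1}+T/4\le T+1$. So Theorem 3 bounds the regret by

$$\frac{1+2\varepsilon}2\int_0^{\log(T+1)}\Lambda(X)\,dX+O_{A,\varepsilon}(\log T)
=(1+2\varepsilon+o(1))\frac{\log^2T}{4\log\log T}.\tag{19}$$

Our detector makes the same updates but omits the projection in (17). Its margin is $\beta_t(\tau_t-p_t)$, where

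$$\beta_t=1-\gamma_t,\qquad\gamma_t=\frac{1+\varepsilon}{2H_t\log\lambda},\qquad
\tau_t=m_t-\frac{(1+2\varepsilon)\lambda\kappa_t}{2H_t\beta_t}.$$

Here $0<\gamma_t\le1/H_t\le1/2$. We bound the extra loss caused by omitting the projection.

Put $x=p_t-m_t$ and $X=(\lambda-1)\log\lambda$, so that $X\ge\log(t/H_t)$. The two margins agree when $|x|\le X$. Suppose $x>X$; the case $x<-X$ is symmetric. Let $\bar u$ be the correction with projection, so $|\bar u|\le1$. The correction without it is $u=\bar u+\gamma_t(x-X)$.

If $d_t=+1$, the larger margin only reduces the loss. If $d_t=-1$, the loss increases by at most

$$(u-\bar u)e^{-x+u}\le\gamma_te^{1-X}(x-X)e^{-(x-X)/2}\le2\gamma_te^{-X}\le\frac2t.$$

The total increase is $O(\log T)$, so (19) still holds. Since $\varepsilon$ is arbitrary, the upper bound in (18) follows.

*Lower bound.* We apply Theorem 1 at $\tau_0=0$. For $X\ge3$, put $x=\log X$ and define a law $P^{(X)}$ on four samples:

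- $(x,+1)$ and $(-x,-1)$, each with probability $\alpha$;
- $(X,-1)$ and $(-X,+1)$, each with probability $1/2-\alpha$.

Choose $\alpha$ so that

$$\alpha x\sigma(x)=(1/2-\alpha)X\sigma(-X).\tag{20}$$

The first pair consists of misclassified samples, which reward attenuation. The second pair consists of distant, correctly classified samples, which penalize it. Symmetry gives $\mathbb E[g(0)]=0$, and (20) gives $\mathbb E[g(0)p]=0$. So $P^{(X)}$ is balanced at 0 for $W_1$.

Since $X\sigma(-X)\le x\sigma(x)$, we have $\alpha\le1/4$. The second pair alone then gives $k\ge e^{-X}/8$. By (20),

$$\frac qk=\frac{\sigma(x)+(x/X)\sigma(-X)}{\sigma(-x)+(x/X)\sigma(X)}.$$

As $\sigma(x)=X/(X+1)$, it follows that

$$r(X):=\frac{X-1}{1+\log X}\le\frac qk\le X.\tag{21}$$

A larger $X$ improves the ratio but accumulates curvature more slowly. We therefore lower $X$ as the curvature grows. Fix a small $\rho$ and take $T$ large. Put $\bar\lambda=\log T$ and $D=T/(16\log T)$. Starting from $G_1=\bar\lambda/\rho^3$, choose recursively

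$$X_t=\max\{3,\log(D/G_t)\},\qquad P_t=P^{(X_t)}.$$

Then $X_t\le\log T$, so $q_t\le\bar\lambda k_t$.

As long as $G_t\le e^{-3}D$, we have $k_t\ge G_t/(8D)=2G_t(\log T)/T$. Since $(1+2(\log T)/T)^T\ge T$, this forces $G_{T+1}>e^{-3}D$. The function $r$ is increasing, so (21) gives

$$\sum_{t=1}^T\frac{q_t}{2G_t}\ge\frac12\int_{G_1}^{e^{-3}D}r\Big(\log\frac Ds\Big)\frac{ds}s
=\frac12\int_3^{\log(D/G_1)}r(X)\,dX.$$

Here $\log(D/G_1)\sim\log T$ and $r(X)\sim X/\log X$. So the last expression is asymptotic to $\log^2T/(4\log\log T)$. Apply (6) and let $\rho\to0$. ■

*Remark 2:* The excess over $\log T$ comes from using one slope for all scores. Algorithm 1 with the three-piece correction (17), $\lambda_t\equiv3$ and constant $N_t$ has regret $O(\log T+(A+1)^2)$ on unbounded scores.

## VII. Conclusion

Under the unit-cost logistic loss, the threshold stage of [1] can be improved from $O(e^A\log T)$ to $(1+o(1))\frac12e^{A/2}\log T$, and no threshold detector does better. Adaptive attenuation removes the exponential factor without changing the benchmark. For compact score sets, the value of a linear space of corrections is determined by how well it approximates shifted hyperbolic tangents. For unbounded scores, affine corrections attain $\log^2T/(4\log\log T)$ asymptotically and cannot improve on it. Unequal label costs are not treated here.

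## Appendix A
## Proof of Lemma 1

By (2), $|F'''|\le F''$ and $|F''''|\le F''$. Hence $|(\log F'')'|\le1$ and $|(\log F'')''|\le2$. Also, $F'(m)=-g$ and $F''(m)=H+h$.

Put $\delta=\tilde m-m$. Integrating $F''$ between $m$ and $\tilde m$ gives $|g|\ge H(1-e^{-|\delta|})$. Since $|g|/H\le1/2$, we get $|\delta|\le2|g|/H\le1$. Between $m$ and $\tilde m$, we therefore have

$$F''=(H+h)(1+O(|\delta|))=H+O(|g|).$$

Thus $g=\delta(H+O(|g|))$, which gives (3). Taylor's theorem at $\tilde m$ gives $F(m)-F(\tilde m)=\frac12(H+O(|g|))\delta^2$, which gives (4).

Finally, $\log F''(m)=\log H+h/H+O(g^2/H^2)$, and

$$(\log F'')'(m)=\frac{\kappa H+\ell'''(m)}{H+h}=\kappa+O(|g|/H).$$

Expanding $\log F''$ at $m$ and using (3) gives (5).

## Appendix B
## Proof of Theorem 1

*Moving the balance point.* Let $P_t^m$ have density proportional to $g(\tau_0)/g(m)$ with respect to $P_t$. This ratio is positive, and $P_t^m$ is balanced at $m$. Since $\log|g|$ and $\log h$ are 1-Lipschitz, for $|m-\tau_0|\le\rho$ we have

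$$\mathbb E_{P_t^m}[g(m)^2]=(1+O(\rho))q_t,\qquad\mathbb E_{P_t^m}[h(m)]=(1+O(\rho))k_t.\tag{22}$$

*The random sequence.* In this appendix, put

$$L_t(\tau)=\frac{G_1}2(\tau-\tau_0)^2+\sum_{s<t}\ell_s(\tau).$$

Let $m_t$ minimize $L_t$, and put $H_t=L_t''(m_t)$. Let $g_t,h_t$ be the residual and curvature of sample $t$ at $m_t$. Write $\mathbb E_t$ for expectation given the first $t-1$ samples, and set $M_t=\sum_{s<t}(h_s-\mathbb E_sh_s)$.

Let $\zeta$ be the first $t\le T$ with $|m_t-\tau_0|>\rho$ or $|M_t|>\rho G_t$. Put $\zeta=T+1$ if there is none. Draw sample $t$ from $P_t^{m_t}$ if $t<\zeta$, and from $P_t^{m_\zeta}$ otherwise. The event $\{t<\zeta\}$ is determined before sample $t$ is drawn. By Lemma 1, $|m_\zeta-\tau_0|\le\rho+2/G_1\le2\rho$, so $m_\zeta\in\mathbb V$.

For $s<t<\zeta$, we have $\ell_s''(m_t)=(1+O(\rho))h_s$. Together with (22) and $|M_t|\le\rho G_t$, this gives

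$$H_t=(1+O(\rho))G_t\qquad(t<\zeta).\tag{23}$$

*The expected regret.* Use $m_\zeta$ as the benchmark. By balance, the rounds $t\ge\zeta$ contribute nonnegative expected regret. For $t<\zeta$, balance gives $\mathbb E_t\hat\ell_t\ge\mathbb E_t\ell_t(m_t)$. Moreover,

$$\sum_{t<\zeta}\ell_t(m_\zeta)\le\min L_\zeta=\sum_{t<\zeta}(\min L_{t+1}-\min L_t).$$

By (4), (22) and (23), the expected regret is at least

$$(1-O(\rho))\,\mathbb E\sum_{t<\zeta}\frac{g_t^2}{2H_t}\ge(1-O(\rho))\Pr(\zeta=T+1)\sum_{t=1}^T\frac{q_t}{2G_t}.\tag{24}$$

*The stopping probability.* Since $G_{t+1}\le2G_t$,

$$\sum_t\frac{k_t}{G_t^2}\le2\sum_t\Big(\frac1{G_t}-\frac1{G_{t+1}}\Big)\le\frac2{G_1}.$$

The Hájek–Rényi–Chow inequality [21] states that, for square-integrable martingale differences $Y_s$ and nondecreasing constants $b_s>0$,

$$\Pr\Big(\Big|\sum_{s\le t}Y_s\Big|>b_t\text{ for some }t\Big)\le\sum_s\frac{\mathbb EY_s^2}{b_s^2}.$$

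Apply it with $Y_s=\mathbf 1_{s<\zeta}(h_s-\mathbb E_sh_s)$ and $b_s=\rho G_{s+1}$. Since $\mathbb EY_s^2=O(k_s)$, stopping because of $M_t$ has probability $O(1/(\rho^2G_1))=O(\rho)$.

For the other stopping condition, (22) and (23) give

$$\mathbb E\sum_{t<\zeta}\frac{g_t^2}{H_t^2}=O\Big(\sum_t\frac{q_t}{G_t^2}\Big)=O\Big(\frac{\bar\lambda}{G_1}\Big)=O(\rho^3).$$

By (3),

$$m_t-\tau_0=\sum_{s<t}\frac{g_s}{H_s}+O\Big(\sum_{s<t}\frac{g_s^2}{H_s^2}\Big).$$

The first sum, stopped at $\zeta$, is a martingale because $1\in W$. By the same maximal inequality, its magnitude ever exceeds $\rho/2$ with probability $O(\rho)$. By Markov's inequality, the stopped remainder does so with probability $O(\rho^2)$.

Hence $\Pr(\zeta\le T)=O(\rho)$. The worst-case regret is at least the expected regret, so (24) proves (6).

## Appendix C
## Proof of Corollary 1

By (15), $\lambda_W$ is the infimum of those $\lambda$ for which, at every $\tau\in\mathbb V$, some member of $W$ fits $(\tau,\lambda)$. We write corrections as functions of $x=p-\tau$.

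*Part 1.* The error of the best constant is half the range of the function. Hence

$$E(\tau)=\frac12\Big(\tanh\frac{A/2-\tau}2+\tanh\frac{A/2+\tau}2\Big).$$

By concavity, $E=\tanh(A/4)$. So $\lambda_{W_0}=e^{A/2}$.

*Part 2.* With $\lambda=\Lambda(A)$, the function (17) is affine for $|x|\le A$. Thus $\lambda_{W_1}\le\Lambda(A)$. The bound for all $T$ follows from Theorem 3 with the functions (17), $\varepsilon=\varepsilon_0$, $\lambda_t\equiv\Lambda(A+1)$ and $N_t=\Lambda(A+1)/\varepsilon_0^2$.

For the lower bound, let $A$ be large and take $\lambda=\lambda_{W_1}+1\le A$. Put $x_1=\log(A\log A)$ and $\tau=-A/2+x_1$, so that $x$ ranges over $[-x_1,A-x_1]$. Some affine $\varphi$ fits $(\tau,\lambda)$. By (11), $\varphi(x_1)\ge1-o(1)$ and $\varphi(-x_1)\le-1+o(1)$. Its slope is therefore at least $(1-o(1))/x_1$. Hence

$$\lambda\ge\varphi(A-x_1)\ge(1-o(1))\frac{A-2x_1}{x_1}\sim\frac A{\log A}.$$

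*Part 3, lower bound.* Let $\varphi\in W_n$ fit $(0,\lambda)$, and put $x_1=\log(2\lambda+1)$. Suppose first that $x_1\le A/4$. Then (11) gives $\varphi(x_1)-\varphi(-x_1)\ge1$.

Bernstein's inequality [22] bounds the derivative of a polynomial of degree at most $n$ and magnitude at most $\lambda$ on $[-A/2,A/2]$ by $n\lambda/\sqrt{A^2/4-x^2}$. This is at most $3n\lambda/A$ for $|x|\le A/4$. Thus

$$\lambda\log(2\lambda+1)\ge A/(6n).$$

If $x_1>A/4$, the same inequality is immediate. Together with $\lambda\ge1$, it gives $\Lambda(A/n)=O(\lambda)$.

*Part 3, upper bound.* Let $j$ be the largest odd integer with $2j-1\le n$, so that $j\ge n/4$. The function

$$K(s)=\Big(\frac{\sin(j\arcsin s)}{js}\Big)^2$$

is an even polynomial of degree $2j-2$. On $[0,1]$ it satisfies $K\le\min\{1,(js)^{-2}\}$, so $\int_0^1K\le2/j$. On $[0,1/j]$ it satisfies $K\ge4/\pi^2>2/5$. Put

$$\varphi(x)=\frac{(\lambda-1)j}4\int_0^{x/A}K(s)\,ds.$$

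This odd polynomial has degree at most $n$. For $0\le x\le A$,

$$\frac{\lambda-1}{10}\min\Big\{\frac{jx}A,1\Big\}\le\varphi(x)\le\frac{\lambda-1}2.$$

It satisfies (16) for $\lambda=\max\{11,\Lambda(40A/n)\}$, which is $O(\Lambda(A/n))$.

## References

[1] K. Gokcesu and S. S. Kozat, "Online anomaly detection with minimax optimal density estimation in nonstationary environments," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[2] M. Raginsky, R. M. Willett, C. Horn, J. Silva, and R. F. Marcia, "Sequential anomaly detection in the presence of noise and limited feedback," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, 2012.

[3] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[4] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[5] H. B. McMahan and M. Streeter, "Open problem: Better bounds for online logistic regression," in *Proc. COLT*, 2012.

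[6] E. Hazan, T. Koren, and K. Y. Levy, "Logistic regression: Tight bounds for stochastic and online optimization," in *Proc. COLT*, 2014.

[7] S. M. Kakade and A. Y. Ng, "Online bounds for Bayesian algorithms," in *Proc. NIPS*, 2004.

[8] D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan, "Logistic regression: The importance of being improper," in *Proc. COLT*, 2018.

[9] R. Jézéquel, P. Gaillard, and A. Rudi, "Efficient improper learning for online logistic regression," in *Proc. COLT*, 2020.

[10] F. Di Gennaro, S. Chakraborty, and N. Zhivotovskiy, "Efficient logistic regression with mixture of sigmoids," arXiv:2604.02920, 2026.

[11] M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski, "Phase transition of regret for logistic regression with large weights," in *Proc. ALT*, 2026.

[12] J. C. Platt, "Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods," in *Advances in Large Margin Classifiers*. MIT Press, 1999.

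[13] C. Gupta and A. Ramdas, "Online Platt scaling with calibeating," in *Proc. ICML*, 2023.

[14] P. Grünwald and W. Kotłowski, "Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong," arXiv:1002.0757, 2010.

[15] W. Kotłowski, P. Grünwald, and S. de Rooij, "Following the flattened leader," in *Proc. COLT*, 2010.

[16] D. J. C. MacKay, "The evidence framework applied to classification networks," *Neural Comput.*, vol. 4, 1992.

[17] D. Firth, "Bias reduction of maximum likelihood estimates," *Biometrika*, vol. 80, 1993.

[18] F. Bach, "Self-concordant analysis for logistic regression," *Electron. J. Stat.*, vol. 4, 2010.

[19] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," in *Proc. COLT*, 2009.

[20] M. J. Schervish, "A general method for comparing probability assessors," *Ann. Stat.*, vol. 17, 1989.

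[21] Y. S. Chow, "A martingale inequality and the law of large numbers," *Proc. Amer. Math. Soc.*, vol. 11, 1960.

[22] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
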